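\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\mb}{\bar m}

\title{\bfseries Depletion at a known rate runs all learning in rich patches on an exponential clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eating from a patch lowers the rate at which food is found, and the decline is informative. Recent work concluded that it speeds the learning of a yield rate but not of an environment's composition. We determine its value for all learning problems at once, in the model where each chunk eaten lowers the encounter rate by a known amount $\rho$. While many chunks are expected to remain, a depleting visit of length $t$ and a non-depleting visit of length $(e^{\rho t}-1)/\rho$ are interchangeable. Each can be converted into the other as it unfolds, under any departure policy, with an arbitrarily small margin of time and an error exponentially small in the food remaining. For visits of fixed length to rich patches that one visit cannot tell apart, the gain compounds. Writing $A=(e^{\rho t}-1)/(\rho t)$, the $j$th moment of the composition is learned from asymptotically $A^j$ times fewer patches. For a wide range of closely and evenly spaced types, the number of patches needed is raised to the power $1/A$. For two known types of any richness we find, within constant factors, the least time in which any policy can learn their fractions, and depletion makes the required dwell time logarithmic. If $\rho$ is unknown, the worst-case gain in learning a common rate disappears, while the gains $A^j$ for $j\ge2$ remain.
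\end{abstract}

\renewcommand{\abstractname}{Author summary}
\begin{abstract}
\noindent
An animal knows how much it has eaten from a patch, so its uncertainty concerns only the food still there. That remainder shrinks as it feeds, and each further minute tells it more than the last. We show that in well-stocked patches, for an animal that knows how fast they run down, this is the whole effect of depletion on learning. The animal learns as if the food lasted forever and its clock ran exponentially fast. When patches are hard to distinguish and visits have a set length, the finer features of the landscape benefit most. How much patches vary gains more than their average yield, and how lopsided the variation is gains more still.
\end{abstract}

\section{Introduction}

A forager's best departure rule depends on how food is distributed among patches, and classical theory takes that distribution as known~\cite{charnov,oaten,iwasa,kde}. Kilpatrick and El Hady~\cite{ke} asked how it is learned. They separated two levels of inference, the yield rate within a patch and the composition of patch types across the environment, and observed that depletion supplies information. From Fisher information calculations and simulations with one or two types, they concluded that depletion helps at the first level and, once the rates are known, leaves the second unchanged.

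This raises a general question. How much is depletion worth to a learner, whatever it wants to know and however it chooses to move? The variance of a richness estimate under depletion is classical, from removal and recapture sampling~\cite{zippin,darroch}. A variance does not settle the question, however. When patch types overlap, composition is read from minute features of the distribution of encounters over very many visits, and those features depend on the entire law of the noise.

We compare environments in the sense of Blackwell and Le Cam~\cite{blackwell,lecam}, by converting the data from one into data from the other. Standard conversions between count data and Gaussian data have errors polynomial in the mean count~\cite{carter,ouimet}, too large to sum over the numbers of patches that composition learning can require. They also treat a fixed sample, whereas a forager decides when to stop. We construct a conversion that runs during the visit and has exponentially small error. It begins with an exact conversion that uses negative probabilities and then discards them, a device applied to other models by Lou, Bresler and Pananjady~\cite{lou}. A saddle-point argument~\cite{daniels} bounds what is discarded.

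Our main result, Theorem~\ref{thm:clock}, is that depletion at a known rate amounts to a change of clock for as long as many chunks remain. To our knowledge this equivalence is new. It covers every prior, loss and departure policy, and it reduces learning in patches of similar richness to Gaussian problems that established methods can solve~\cite{hk,wy,ch}. For fixed visits to rich and poorly separated patches, it shows that depletion helps composition learning at least as much as rate learning, and far more when the composition has several unknowns (Theorems~\ref{thm:stages} and~\ref{thm:wide}). We then show for two known types when the gain survives an optimal choice of dwell time (Theorem~\ref{thm:time}), and identify which gains survive when the depletion increment must itself be learned (Theorem~\ref{thm:unknown}).

\section{Model}

\emph{Patches.} As in~\cite{ke}, a patch of integer richness $m$ yields encounters at initial rate $\lambda=m\rho$. Until Section~\ref{sec:unknown} the increment $\rho$ is known, and time is measured in units of $1/\rho$. After $K(t)$ encounters, the encounter rate is $m-K(t)$ in a \emph{depleting} patch, $m$ in a \emph{non-depleting} patch, and $me^{-t}$ in a \emph{decaying} patch. Equivalently, a depleting patch holds $m$ chunks with independent exponential discovery times. A decaying patch has the same mean yield, but its rate falls with time regardless of consumption. We also use a \emph{diffusion} patch, which shows the forager the path $mt+\sqrt{\mb}\,W(t)$. Here $W$ is a standard Brownian motion and $\mb$ is a known reference richness.

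\emph{Clocks.} We give each kind of patch a clock,
\begin{align}
s(t)=\begin{cases}
e^t-1 & \text{depleting},\\
t & \text{non-depleting or diffusion},\\
1-e^{-t} & \text{decaying},
\end{cases}
\qquad\qquad A=\frac{e^t-1}{t}. \label{clock}
\end{align}
In the three kinds with encounters, $K(t)$ rescaled to have mean $m$ has variance $m/s(t)$. A decaying patch is exactly a non-depleting patch read at time $s(t)$. The ratio $A>1$ compares the depleting and non-depleting clocks.

\emph{Foragers.} A forager visits patches of richness $m_1,m_2,\dots$ without returning, and travels for a time $\tau>0$ before each. Given their richness, patches are independent. The forager may decide when to leave using everything it has seen so far and its own random draws. These observations, draws and departure times form its \emph{record}, and any estimate it makes is a function of the record.

\emph{Emulation.} A forager in one kind of patch \emph{emulates} a forager built for another kind as follows. Without knowing the $m_i$, it turns its real observations into a synthetic stream, runs the other forager on that stream, and moves on after that forager has left. The \emph{error} is the total variation distance between the synthetic record and a genuine record with the same $m_i$. For any loss with values in $[0,1]$, the two expected losses differ by at most this error.

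\section{Results}

\subsection{Depletion at a known rate never slows learning}

The first comparison is exact and needs no assumption on richness. It is a sequential form of the familiar fact that recaptures add nothing about population size when the capture rate is known (see~\cite{darroch}).

\begin{proposition}\label{prop:exact}
Every forager in non-depleting patches can be emulated in depleting patches with the same dwell times and no error.
\end{proposition}

\begin{proof}
At each real encounter, start an independent unit-rate Poisson stream of fictitious encounters. Real and fictitious encounters together have intensity $(m-K)+K=m$, so they form a Poisson process of rate $m$.
\end{proof}

Depletion therefore cannot increase the Bayes or minimax error of any inference about the environment. Without further assumptions the dwell times cannot be shortened, since a patch with $m=1$ is distinguished from an empty one equally fast in both environments.

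\subsection{In rich patches depletion is a change of clock}

\begin{theorem}\label{thm:clock}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Take depleting and non-depleting patches, in either order. Let a forager in the first kind make at most $n$ visits, each ending at a clock reading of at most $S$. It can be emulated in the second kind so that:
\begin{enumerate}
\item[(i)] when a synthetic visit ends at clock reading $s$, the real visit ends at a reading $s'$ of its own clock with $1+s'\le e^{\varepsilon}(1+s)$;
\item[(ii)] for every sequence of richness values, the error is at most
\begin{align}
Cn\exp\left(-\frac{c\,\min_i m_i}{1+S}\right). \label{error}
\end{align}
\end{enumerate}
The same holds with diffusion patches in place of non-depleting ones, for sequences with $|\log(m_i/\mb)|\le\varepsilon/4$.
\end{theorem}

The quantity $m/(1+S)$ is the expected number of chunks left in a depleting patch at clock reading $S$. The equivalence thus holds over a number of visits exponential in the food left behind. Within that range, whatever can be learned by staying for time $s$ without depletion can be learned in time $\log(1+s)+\varepsilon$ with it. Because the conversion also runs backward, depletion offers no further advantage.

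The mechanism is that the next short stretch of a depleting visit measures only the remainder $r=m-K$. It does so with a variance proportional to $r$, whereas without depletion the variance is proportional to $m$. The proof shows that the more precise of these measurements can be turned into the less precise one, reproducing its whole distribution (Methods).

Exponential discovery times are not essential. If chunks are found at independent times with a known, continuous, strictly increasing distribution function $F$, the patch is a depleting patch read at time $-\log(1-F)$. Theorem~\ref{thm:clock} then applies with $s=F/(1-F)$, the odds that a given chunk has been eaten.

\subsection{For visits of fixed length the gain compounds}

\emph{Composition is learned in stages.} Let every visit last a fixed time $t$, with clock reading $s$. No policy limited to that dwell time learns more from the same number of patches. Let richness be $\mb+\Delta U$, rounded to an integer, where $\mb$ is an integer and $U$ is drawn independently for each patch from a \emph{composition} $P$ on a fixed bounded interval. The composition is drawn from an arbitrary fixed prior, and $\mu_l=\E_P U^l$ are its moments.

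\begin{theorem}\label{thm:stages}
Fix $j\ge1$ and a bounded measurable feature $\theta(P)$. Let $\mb\to\infty$ with $\Delta\ge1$ and $\Delta^2/\mb\to0$. Assume either that $\Delta U$ is always an integer or that $\Delta^{2j}/\mb^{j-1}\to\infty$. If the number of visits satisfies
\begin{align}
n\left(\frac{s\Delta^2}{\mb}\right)^j\to x\in(0,\infty), \label{scaling}
\end{align}
then in depleting, non-depleting and decaying patches alike, the Bayes mean squared error for $\theta$ converges to
\begin{align}
\mathcal E_j(x)=\E\,\Var\Big[\theta\ \Big|\ \mu_1,\dots,\mu_{j-1},\ \mu_j+\sqrt{j!/x}\,Z\Big], \label{curve}
\end{align}
where $Z$ is an independent standard normal variable.
\end{theorem}

At stage $j$ the learning curve depends on the kind of patch only through $ns^j$. Depletion therefore reaches each point on it with $A^j$ times fewer patches. Since every visit costs $t+\tau$, the saving in time is also $A^j$, whatever the travel time.

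A rate shared by all patches is learned at stage one, and so is the fraction of high patches when there are two known types. Under a prior with a density, the fractions of $N_T$ known types are not determined until stage $N_T-1$. The joint problem of~\cite{ke} has two unknown rates and an unknown fraction. There the first two moments leave a curve of possible fractions and the third selects one, so the fraction is resolved at stage three (for $\mb^{1/3}\ll\Delta\ll\mb^{1/2}$). At $t=2$ the limiting gain is about $3.2$ for the rate and about $33$ for this fraction.

\emph{With many types the gain is in the exponent.} Now let richness take the values $\mb+l\Delta$ for $l=0,\dots,k$, with $\Delta$ a positive integer and arbitrary unknown fractions. Let $n^*$ be the least number of visits of length $t$ from which some estimator has expected total variation error at most $1/10$ for every composition.

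\begin{theorem}\label{thm:wide}
Put $v=\mb/(s\Delta^2)$. Let $\mb\to\infty$ with $v/\log\mb\to\infty$, $k/v\to\infty$ and $k\Delta/\mb\to0$. In each of the three kinds of patch, $\log n^*\sim\pi^2v$. In particular,
\begin{align*}
n^*_{\rm depleting}=\big(n^*_{\text{\rm non-depleting}}\big)^{1/A+o(1)}.
\end{align*}
\end{theorem}

The conditions hold, for example, when $\Delta\approx\mb^{1/4}$ and $k\approx\mb^{2/3}$. Here $n^*$ exceeds every power of $\mb$, and the proof uses the exponential accuracy of Eq.~(\ref{error}).

\subsection{The gain can survive an optimal choice of dwell time}

An information seeker could respond to ambiguous patches by staying longer, or by leaving early to sample more of them. We allow every such policy in the binary environment, with no large-richness limit. Richness is $m_H$ with unknown probability $p_H$ and $m_L$ otherwise, where $0\le m_L<m_H$ are known. Let $T^*$ be the least total time, including travel, within which some forager estimates $p_H$ with root mean squared error at most $\alpha$ for every $p_H$.

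\begin{theorem}\label{thm:time}
Put $s_*=m_H/(m_H-m_L)^2$. For all $\tau>0$ and $0<\alpha\le1/20$,
\begin{align*}
\frac{\tau+t_*}{60\,\alpha^2}\le T^*\le\frac{2(\tau+t_*)}{\alpha^2},
\qquad
t_*=\begin{cases}\log(1+s_*)&\text{depleting},\\ s_*&\text{non-depleting}.\end{cases}
\end{align*}
\end{theorem}

The non-depleting case parallels the bounds of Lee and Valiant for mixtures of coins~\cite{lv}. If the types are well separated ($s_*\le1$) or travel dominates ($s_*\le\tau$), depletion changes $T^*$ by at most a constant factor. In these regimes the neutrality reported in~\cite{ke} holds in order of magnitude. As $s_*\to\infty$ at fixed $\tau$, the gain instead grows like $s_*/\log s_*$, even though both rates are known.

\subsection{An unknown increment removes the gain in rate learning}
\label{sec:unknown}

Learning $\rho$ is among the extensions proposed in~\cite{ke}. We return to ordinary time units, so that the depleting clock is $s=e^{\rho t}-1$, and withhold $\rho$ from the forager.

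\begin{theorem}\label{thm:unknown}
(a) Let all patches share one initial rate $\lambda$. Given a forager in depleting patches and an integer $m\ge1$, there is a forager in non-depleting patches, with visits no longer than those it emulates, that for every $\lambda$ exactly emulates the first at richness $m$ and increment $\rho=\lambda/m$. Hence, for any loss, time budget and set of possible rates, the minimax risk for $\lambda$ with $\rho$ unrestricted is at least as large with depletion as without.

(b) In the setting of Theorem~\ref{thm:stages} with depleting patches and $j\ge2$, there are $j$ statistics computed without $\rho$ that, for every $P$ and every $\rho>0$, converge in law to the $j$ quantities conditioned on in Eq.~(\ref{curve}).
\end{theorem}

Depletion sharpens knowledge of the number of chunks, and converting that number to a rate requires $\rho$. The higher stages involve so many encounters that $\rho$ is learned along the way at negligible cost. For a forager ignorant of $\rho$, depletion thus accelerates these stages of composition learning while giving no worst-case help with the rate. Table~\ref{tab} collects the comparisons.

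\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Quantity learned & Visits & Effect of depletion & Theorem\\
\midrule
Any, while many chunks remain & Any policy & Clock $t$ becomes $e^t-1$ & \ref{thm:clock}\\
Moment $j$, rich and similar patches & Fixed length & $n$ becomes $n/A^j$ & \ref{thm:stages}\\
Fractions of many close, rich types & Fixed length & $n$ becomes $n^{1/A+o(1)}$ & \ref{thm:wide}\\
Fraction of two known types & Optimal & Dwell $s_*$ becomes $\log(1+s_*)$ & \ref{thm:time}\\
Common rate, $\rho$ unknown & Any policy & No worst-case gain & \ref{thm:unknown}a\\
Moment $j\ge2$ as above, $\rho$ unknown & Fixed length & $n$ becomes $n/A^j$ & \ref{thm:unknown}b\\
\bottomrule
\end{tabular}
\caption{\textbf{The value of depletion to a learner.} The increment $\rho$ is known unless stated. Fixed-length results are limits of large richness, and Theorem~\ref{thm:time} holds within constant factors.}
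\label{tab}
\end{table}

\section{Discussion}

In rich patches with a known increment, one change of clock describes the effect of depletion at every level of inference. The levels differ in how strongly they respond to that clock. When one visit identifies its patch, extra precision is of little use and composition learning is limited by the number of patches. When it does not, the signal carried by the $j$th moment scales as the $j$th power of the precision of a visit. A modest gain within patches then becomes a large gain across them.

The results bear on task design. Depleting and decaying patches deliver the same mean reward at every moment, yet their clocks differ by a factor $e^{\rho t}$. In the regime of Theorem~\ref{thm:stages}, an ideal observer needs $e^{j\rho t}$ times more decaying patches to reach the same point in stage $j$. A comparison of the two tasks would therefore isolate the information in depletion from its cost. Theorem~\ref{thm:clock} also connects the encounter model to drift-diffusion accounts of foraging~\cite{de}. For patches of similar richness, the evidence about initial richness is that of a diffusion with constant drift, run on the exponential clock.

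Several restrictions remain. We assume independently discovered chunks and no return visits, which excludes saturating functional responses and replenishment. The constants in Eq.~(\ref{error}) depend on $\varepsilon$ and are not optimized, so the limiting factors need not describe patches of ten or twenty chunks, though Proposition~\ref{prop:exact} and Theorem~\ref{thm:time} apply there. The compounding laws concern visits of a given length, and we have optimized dwell time only for two known types. Finally, all of our comparisons concern what can be learned, and make no claim about intake.

\section*{Methods}

Positive constants $c$ and $C$ may change from line to line. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection*{A signed density that is almost positive}

\begin{lemma}\label{lem:pos}
Given $R,B,v>0$, every sufficiently small $\delta>0$ admits constants $c,C$ such that the following holds. Let $r\ge1$, and let $\Lambda$ be analytic on $|\zeta|\le R$ and real on the real axis, with $\Lambda(0)=0$, $|\Lambda|\le Br$ and $\Lambda''(0)\ge vr$. Then the real function
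\begin{align}
Q(y)=\frac1{2\pi}\int\chi(\xi/\delta)\,e^{\Lambda(i\xi)-i\xi y}\,d\xi \label{Q}
\end{align}
satisfies $Q(y)\ge-Ce^{-cr}$ and $|Q(y)|\le Cr^2/(1+y^2)$ for all real $y$.
\end{lemma}

\begin{proof}
Put $f=\Lambda/r$. Cauchy's estimates bound the derivatives of $f$ on $|\zeta|\le R/2$, so for small $\delta$ we have $\Real f''\ge v/2$ on $|\zeta|\le3\delta$. For real $a,\xi$ with $|a|\le\delta$ and $|\xi|\le2\delta$, Taylor's formula gives
\begin{align}
\Real f(a+i\xi)\le f(a)-v\xi^2/4. \label{decay}
\end{align}
In particular $|e^{\Lambda(i\xi)}|\le1$, and two integrations by parts give the bound on $|Q|$.

By Eq.~(\ref{decay}), frequencies $|\xi|\ge\delta$ contribute $O(e^{-rv\delta^2/4})$ to $Q$. The rest is the integral of $e^{rg(\zeta)}/(2\pi i)$ from $-i\delta$ to $i\delta$, where $g(\zeta)=f(\zeta)-\zeta y/r$. Let $a$ minimize the convex function $g$ on $[-\delta,\delta]$, and move the contour to $\Real\zeta=a$. Since $g\le0$ between $0$ and $a$, Eq.~(\ref{decay}) bounds the two horizontal sides by $O(e^{-rv\delta^2/4})$. What remains is the real number
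\begin{align*}
\frac{e^{rg(a)}}{2\pi}\int_{-\delta}^{\delta}e^{r[g(a+i\xi)-g(a)]}\,d\xi .
\end{align*}
If $|a|=\delta$, strong convexity gives $g(a)\le-v\delta^2/4$, so this term is also exponentially small. Otherwise $g'(a)=0$, and the integrand differs from $e^{-rg''(a)\xi^2/2}$ by at most $Cr|\xi|^3e^{-rv\xi^2/4}$. The integral is then $\sqrt{2\pi/(rg''(a))}+O(1/r)$, which is positive once $r$ exceeds a constant. Smaller $r$ are covered by enlarging $C$.
\end{proof}

\subsection*{Converting one measurement into a noisier one}

Let $r$ be an unknown positive integer and $k\ge0$ a known one. We use three measurements $X$ of $r$, each with mean $r$ and variance $V$:
\begin{align*}
&\text{binomial:}&&X=J/p,\quad J\sim{\rm Bin}(r,p),&&V=r(1-p)/p,\\
&\text{Poisson:}&&X=J/\sigma-k,\quad J\sim{\rm Poi}((r+k)\sigma),&&V=(r+k)/\sigma,\\
&\text{Gaussian:}&&X\sim N(r,V),&&V\text{ known}.
\end{align*}
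For complex $\zeta$ and $w$ near zero, each satisfies
\begin{align}
\E e^{\zeta X}=e^{rb(\zeta)+a(\zeta)},\qquad \E e^{G_X(w)}=e^{rw}, \label{affine}
\end{align}
with the following functions, none of which involves $r$.
\begin{center}
\begin{tabular}{llll}
\toprule
&$b(\zeta)$&$a(\zeta)$&$G_X(w)$\\
\midrule
binomial&$\log(1-p+pe^{\zeta/p})$&$0$&$J\log(1+(e^w-1)/p)$\\
Poisson&$\sigma(e^{\zeta/\sigma}-1)$&$k(b(\zeta)-\zeta)$&$J\log(1+w/\sigma)-kw$\\
Gaussian&$\zeta$&$V\zeta^2/2$&$Xw-Vw^2/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:step}
Fix $p\in(0,1)$ and $\beta>0$. Let $X_1,X_2$ be two such measurements, with variances $V_1,V_2$ and with $\sigma\ge\beta$ wherever it occurs. There is a randomized map, not depending on $r$, that sends $X_1$ to a variable within total variation $Ce^{-cr}$ of $X_2$ whenever
\begin{align}
V_1+\beta r\le V_2\le r/\beta. \label{gap}
\end{align}
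The constants depend only on $p$ and $\beta$.
\end{lemma}

\begin{proof}
Write $X=X_1$. Take $G_X$ from the first measurement and $a,b$ from the second, and set $\Lambda_X=G_X\circ b+a$. On a disc whose radius depends only on $p$ and $\beta$, this function is analytic, $|b(\zeta)|\le2|\zeta|$, and $|a(\zeta)|\le Cr|\zeta|^2$. By Eq.~(\ref{affine}),
\begin{align}
\E e^{\Lambda_X(\zeta)}=\E e^{\zeta X_2}. \label{unbiased}
\end{align}

\emph{The map.} Define $Q_X$ from $\Lambda_X$ by Eq.~(\ref{Q}). If $X_2$ is Gaussian, let $\nu$ be Lebesgue measure. Otherwise $X_2$ lies on a lattice of spacing $d=1/p$ or $1/\sigma$, which is bounded, and $\nu$ gives mass $d$ to each lattice point. We take $2\delta<\pi\min(p,\beta)$, so that $\int Q_X\,d\nu=1$ by Fourier inversion or Poisson summation. The map draws its output from the normalized positive part of $Q_X\nu$.

\emph{Typical inputs.} Let $\mathcal T$ be the event $|X-r|\le\gamma r$, with $\gamma<1$. On $\mathcal T$ the table gives $|G_X(w)|\le Cr|w|$, $G_X'(0)=X$ and $G_X''(0)=-V_1+O(|X-r|)$. In the Poisson case this uses $J/\sigma^2=V_1+(X-r)/\sigma$. Since $b'(0)=1$ and $rb''(0)+a''(0)=V_2$,
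\begin{align*}
\Lambda_X''(0)=G_X''(0)+Xb''(0)+a''(0)=V_2-V_1+O(\gamma r).
\end{align*}
Fix $\gamma$ so that this is at least $\beta r/2$. Lemma~\ref{lem:pos} then applies on $\mathcal T$. Splitting at $|y|=e^{cr/2}$ shows that
\begin{align}
\int\min\left\{Ce^{-cr},\frac{Cr^2}{1+y^2}\right\}d\nu(y)\le C'e^{-cr/3}. \label{split}
\end{align}
So on $\mathcal T$ the negative part of $Q_X$ has exponentially small mass, and the output density is exponentially close to $Q_X$ in $L^1(\nu)$.

\emph{Atypical inputs.} For small real $\zeta$ we have $\log\E e^{\zeta(X-r)}\le Cr\zeta^2$, so $\Pr(\mathcal T^c)\le2e^{-c_1r}$ with $c_1$ independent of $\delta$. The second moment $\E|e^{G_X(w)}|^2$ equals $(|e^w|^2+|e^w-1|^2(1-p)/p)^r$ in the binomial case, and $\exp(2r\Real w+V_1|w|^2)$ in the others. Hence $\E|e^{\Lambda_X(i\xi)}|^2\le e^{Cr|\xi|}$. Fixing $\delta$ small relative to $c_1$, the Cauchy--Schwarz inequality gives
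\begin{align}
\E\big[|e^{\Lambda_X(i\xi)}|;\mathcal T^c\big]\le Ce^{-cr},\qquad|\xi|\le2\delta. \label{atyp}
\end{align}

\emph{Comparison with the target.} Let $f_2$ be the $\nu$-density of $X_2$, and let $\bar Q=\E[Q_X;\mathcal T]$. Fourier inversion recovers $f_2$ from the frequencies $|\xi|\le\pi/d$, or from all frequencies in the Gaussian case. On that range $|\E e^{i\xi X_2}|\le e^{-2V_2\xi^2/\pi^2}$, because $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. As $V_2\ge\beta r$, frequencies beyond $\delta$ contribute at most $Ce^{-cr}$. Together with Eqs.~(\ref{unbiased}) and~(\ref{atyp}), this gives $|\bar Q-f_2|\le Ce^{-cr}$ on the support of $\nu$.

Also $(\bar Q-f_2)^+\le|\bar Q|\le Cr^2/(1+y^2)$, so $\int(\bar Q-f_2)^+d\nu$ is exponentially small by Eq.~(\ref{split}). Since $\int(\bar Q-f_2)\,d\nu=-\Pr(\mathcal T^c)$, so is $\int|\bar Q-f_2|\,d\nu$. Adding the errors from the negative part and from $\mathcal T^c$ completes the proof.
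\end{proof}

\subsection*{The change of clock (Theorem~\ref{thm:clock})}

Put $h=\varepsilon/2$, $p=1-e^{-h}$, $t_i=ih$ and $s_i=e^{t_i}-1$ for $i\ge0$. Let $\phi=e^{-h}$ if the real patches are depleting, and $\phi=e^h$ if the synthetic ones are. Cut the depleting visit into cells at the times $t_i$, and the other visit at the times $\phi s_i$. Cell $i$ of the latter has length $\sigma_i=\phi e^{t_i}(e^h-1)\ge p$.

At the start of cell $i$, let $k$ be the count so far in the depleting stream. The emulator knows $k$ whether that stream is real or synthetic. Put $r=m-k$. Given the past, a genuine depleting cell has a ${\rm Bin}(r,p)$ count, and a non-depleting cell has a ${\rm Poi}(m\sigma_i)$ count. A diffusion increment, divided by $\sigma_i$ and reduced by $k$, is $N(r,\mb/\sigma_i)$. These are the three measurements above. Given its total, the path within a cell has a law free of $m$, consisting of truncated exponential times, uniform times or a Brownian bridge.

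The emulator waits until the end of a real cell and converts its total by Lemma~\ref{lem:step}, replacing a negative count by zero. It then fills in the synthetic cell, and departs if the emulated forager leaves during that cell.

\emph{Dwell times.} Suppose this happens in cell $i$. If the real patch is depleting, then $s\ge\phi s_i$ and $1+s'=e^h(1+s_i)\le e^{2h}(1+s)$. Otherwise $s\ge s_i$ and $1+s'=1+\phi s_{i+1}\le e^{2h}(1+s)$. This proves (i).

\emph{Error.} We may assume $m\ge1+S$, since otherwise the bound is trivial. Put $r_i=me^{-t_i}$. The three variances are
\begin{align*}
\frac{r}{e^h-1},\qquad\frac{r_i}{\phi(e^h-1)},\qquad\frac{\mb}{m}\cdot\frac{r_i}{\phi(e^h-1)}.
\end{align*}
Call cell $i$ \emph{regular} if $e^{-h/4}\le r/r_i\le e^{h/4}$. In a regular cell the synthetic variance exceeds the real one by a factor between $e^{h/4}$ and $e^{2h}$. So Eq.~(\ref{gap}) holds with $\beta$ depending only on $h$. Conditionally on the entire past, the synthetic cell is then within $Ce^{-cr_i}$ of its correct law. In a genuine depleting visit $r\sim{\rm Bin}(m,e^{-t_i})$, so by Chernoff's bound cell $i$ is irregular with probability at most $2e^{-cr_i}$.

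The total variation distance between two laws of a sequence is at most the sum of the expected distances between their successive conditional laws, with the expectation taken under either law. If the real patch is depleting, we take it under the emulator's law and average over the real past. If the synthetic patch is depleting, the real increments are independent, so the emulator's transition law depends only on the synthetic past. We then take the expectation under the genuine law. In both cases regularity is evaluated on a genuine depleting visit, and the distance is at most $\sum_iCe^{-cr_i}$.

Only synthetic cells that begin before clock reading $S$ are needed. For these, the $r_i$ form a geometric sequence bounded below by $e^{-h}m/(1+S)$, so the sum is at most $Ce^{-cm/(1+S)}$. The record is a function of the $n$ synthetic paths, each continued to reading $S$, and of the forager's random draws. Summing over patches proves (ii). \qed

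\subsection*{Reduction to Gaussian observations}

\begin{lemma}\label{lem:gauss}
Fix $0<s_-<s<s_+$. Let $\mb\to\infty$ with $\log n=o(\mb)$ and $m_i/\mb\to1$ uniformly. In any of the three kinds of patch, $n$ visits ending at reading $s$ can be converted into independent $N(m_i,\mb/s_-)$ variables. Independent $N(m_i,\mb/s_+)$ variables can likewise be converted into $n$ such visits. Both errors tend to zero uniformly.
\end{lemma}

\begin{proof}
A diffusion path of fixed duration is equivalent to its endpoint, by sufficiency. Choose $\varepsilon$ with $e^{2\varepsilon}(1+s_-)\le1+s$ and $e^{2\varepsilon}(1+s)\le1+s_+$. Apply Theorem~\ref{thm:clock} once for depleting patches. For the other two kinds apply it twice, passing through depleting patches.
\end{proof}

\subsection*{Stages of learning (Theorem~\ref{thm:stages})}

The role of moments in Gaussian mixtures is well known~\cite{hk,wy}, and we derive the exact limit we need. Suppose first that we observe $X_i=\eta U_i+Z_i$, with independent standard normal $Z_i$, $\eta\to0$ and $n\eta^{2j}\to x$. Let $H_l$ be the monic Hermite polynomials, so that $\E_PH_l(X)=\eta^l\mu_l$.

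\emph{Upper bound.} The estimator $\hat\mu_l=\eta^{-l}n^{-1}\sum_iH_l(X_i)$ is unbiased, with variance $(l!+o(1))/(n\eta^{2l})$. It is consistent for $l<j$. For $l=j$ it converges in law to $\mu_j+\sqrt{j!/x}\,Z$, by Lyapunov's central limit theorem. Approximating the conditional mean in Eq.~(\ref{curve}) in $L^2$ by bounded continuous functions, and evaluating these at $\hat\mu$, shows that the limiting Bayes error is at most $\mathcal E_j(x)$.

\emph{Lower bound.} Reveal $\mu_1,\dots,\mu_{j-1}$ to the forager, and fix a composition $P_0$ with these moments. The density $f_P$ of $X$ is the standard normal density times $\E_Pe^{\eta Uy-\eta^2U^2/2}$. For any $P$ with the revealed moments, Taylor expansion in $\eta$ gives
\begin{align*}
\frac{f_P(y)}{f_{P_0}(y)}=1+\eta^jg_P(y),\qquad
g_P(y)=\frac{\mu_j(P)-\mu_j(P_0)}{j!}H_j(y)+O(\eta e^{C|y|}).
\end{align*}
Under $P_0$ the variable $g_P(X)$ has mean zero and bounded fourth moment. The likelihood ratio $L_n(P)$ of the sample therefore satisfies
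\begin{align*}
\log L_n(P)=w_PY_n-\tfrac12w_P^2+o_{\Pr}(1),\qquad w_P=\big(\mu_j(P)-\mu_j(P_0)\big)\sqrt{x/j!},
\end{align*}
where $Y_n=(nj!)^{-1/2}\sum_i[H_j(X_i)-\E_{P_0}H_j(X)]$ is asymptotically standard normal.

Let $Y$ be the increasing function of $Y_n$ that is exactly standard normal under $P_0$, and put $L(P)=e^{w_PY-w_P^2/2}$. Then $L_n-L\to0$ in probability. Both have mean one and $L$ has a fixed law, so $\E|L_n-L|=2\E(L-L_n)^+\to0$. By dominated convergence this remains true after averaging over the conditional prior. Under the likelihoods $L(P)$, the statistic $Y$ is sufficient and has law $N(w_P,1)$. The conditional Bayes error thus converges to that of observing $\mu_j+\sqrt{j!/x}\,Z$. Averaging over the revealed moments gives the lower bound $\mathcal E_j(x)$.

\emph{Return to patches.} Rounding moves each Gaussian mean in Lemma~\ref{lem:gauss} by at most one. The resulting Kullback--Leibler divergence over $n$ visits is $O(n/\mb)=O(\mb^{j-1}/\Delta^{2j})$, which tends to zero whenever rounding is needed. Since $n=O(\mb^j)$, the lemma applies, with $\eta^2=s_\pm\Delta^2/\mb$. Every limit point of the Bayes error therefore lies between $\mathcal E_j(x(s_+/s)^j)$ and $\mathcal E_j(x(s_-/s)^j)$. A normal law is continuous in total variation as its variance changes, so $\mathcal E_j$ is continuous. Letting $s_\pm\to s$ completes the proof. \qed

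\subsection*{Many types (Theorem~\ref{thm:wide})}

The hypotheses imply $\log k=o(v)$ and $v=o(\mb)$. By Lemma~\ref{lem:gauss}, with $s_\pm\to s$, it suffices to treat observations $X=U+\sqrt v\,Z$ with $U\in\{0,\dots,k\}$. This is a deconvolution problem~\cite{ch}. We show that for each $\gamma>0$ the minimax error tends to zero when $\log n\ge(1+\gamma)\pi^2v$, and is at least $1/4-o(1)$ when $\log n\le(1-\gamma)\pi^2v$.

The statistic $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i\omega(X-l)+v\omega^2/2}d\omega$ is unbiased for $\Pr(U=l)$ and bounded by $e^{\pi^2v/2}$. Its sample means have expected $\ell^1$ error at most $(k+1)e^{\pi^2v/2}/\sqrt n$, and projecting onto probability vectors at most doubles this. The first claim follows.

For the second, let $P_\pm$ be equal mixtures of the uniform law with ${\rm Bin}(k,1/2)$ conditioned to be even or odd. They are at total variation distance $1/2$. Their difference is $(-1)^l\binom kl2^{-k}$, whose Fourier transform has modulus $|\sin(\omega/2)|^k$. The densities $f_\pm$ of $X$ are at least $c/k$ on $[0,k]$. Outside that interval, the integral of $|f_+-f_-|$ is at most the probability that ${\rm Bin}(k,1/2)+\sqrt v\,Z$ lies there. This is at most $2e^{-k/4}$ once $v\le k/4$. By Parseval's identity,
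\begin{align*}
\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le Ck\int\sin^{2k}(\omega/2)\,e^{-v\omega^2}d\omega+2e^{-k/4}\le e^{-(\pi^2-o(1))v}.
\end{align*}
The last step splits the integral at any fixed $|\omega|<\pi$ and uses $k/v\to\infty$. Squared Hellinger distance is subadditive over independent observations, so the two samples are asymptotically indistinguishable when $\log n\le(1-\gamma)\pi^2v$. Every estimator then has expected error at least $1/4-o(1)$ under one of $P_\pm$. \qed

\subsection*{Optimal dwell times (Theorem~\ref{thm:time})}

Put $\Delta=m_H-m_L$. After a visit of length $t_*$, the rescaled count $\hat m$ has conditional variance at most $m_H/s_*=\Delta^2$. So $(\hat m-m_L)/\Delta$ is unbiased for $p_H$, with variance at most $5/4$. Averaging over $\lceil5/(4\alpha^2)\rceil\le2/\alpha^2$ visits gives the upper bound.

For the lower bound, take any forager with total time at most $T$, and fix $p_H=p\in[1/4,3/4]$. Consider one visit, conditionally on all earlier ones. Let $D$ be its duration and $B_t$ the probability that the patch is high, given $p$ and the visit so far. The score of the visit for $p$ is $(B_D-p)/(p(1-p))$.

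Let $\lambda_H,\lambda_L$ be the current rates under the two types, and put $\bar\lambda=B\lambda_H+(1-B)\lambda_L$. The martingale $B$ jumps by $B(1-B)\Delta/\bar\lambda$ at rate $\bar\lambda$. While $0<B<1$, its predictable quadratic variation therefore grows at rate
\begin{align}
\frac{B^2(1-B)^2\Delta^2}{\bar\lambda}\le\frac{B(1-B)^2\Delta^2}{\lambda_H}\le\frac{4\Delta^2}{27\lambda_H}. \label{bracket}
\end{align}
Without depletion this gives $\Var B_D\le\E D/t_*$.

With depletion, put $u(k)=\sum_{i<k}(m_H-i)^{-1}$, and let $D_0$ be the first time that $u(K)\ge t_*/2$. Since $u(K(t))-t$ is a supermartingale, $\Pr(D_0\le D)\le2\E D/t_*$. Also $u(k)\ge\log\frac{m_H+1}{m_H-k+1}$, so $(m_H-k)^{-1}\le2e^{u(k)}/m_H$ for $k<m_H$. Before $D_0$, the rate in Eq.~(\ref{bracket}) is thus at most
\begin{align*}
\frac8{27}\cdot\frac{e^{t_*/2}}{e^{t_*}-1}\le\frac8{27\,t_*}.
\end{align*}
The conditional variance added after $D_0$ is at most $1/4$. Hence again $\Var B_D\le(8/27+1/2)\,\E D/t_*\le\E D/t_*$.

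In both cases $\Var B_D\le\min\{1,\E D/t_*\}\le(\tau+\E D)/(\tau+t_*)$. There are at most $T/\tau$ visits, and their scores are martingale differences. The likelihood is a polynomial in $p$, and the Fisher information of the whole record is at most $I=(16/3)^2T/(\tau+t_*)$. The van Trees inequality~\cite{gl} states that a smooth family with information at most $I$ on an interval of length $\ell$ has minimax mean squared error at least $1/(I+4\pi^2/\ell^2)$. So $\alpha^{-2}\le29T/(\tau+t_*)+16\pi^2$. As $16\pi^2\le\alpha^{-2}/2$, the lower bound follows. \qed

\subsection*{Unknown increment (Theorem~\ref{thm:unknown})}

(a) In a non-depleting patch of rate $\lambda$, run synthetic time at speed $m/(m-K)\ge1$ and pass on each encounter. The synthetic encounter rate is $\lambda(m-K)/m=\lambda-K\rho$. After $m$ encounters the rest of the synthetic visit is empty and needs no real time. The construction does not use $\lambda$.

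(b) A patch of richness $M$ gives a count $K\sim{\rm Bin}(M,q)$, where $q=1-e^{-\rho t}$. Given the counts, the encounter times are independent exponentials truncated to $[0,t]$. Their mean is a smooth function of $\rho$ with nonzero derivative, and there are of order $n\mb$ of them. Inverting their average gives $\hat q=q+O_{\Pr}((n\mb)^{-1/2})$.

Expanding the logarithm of the identity $\E e^{wM}=\E(1+(e^w-1)/q)^K$ relates the cumulants of $M$ and $K$:
\begin{align*}
\kappa_l(M)=\sum_{i=1}^{l}a_{li}(q)\,\kappa_i(K),\qquad a_{ll}(q)=q^{-l},
\end{align*}
with smooth coefficients $a_{li}$. We estimate $\kappa_l(M)$ by inserting $\hat q$ and the sample cumulants of the counts.

Since $\Delta=o(\sqrt{\mb})$, all moments of $(K-\E K)/\sqrt{\mb q(1-q)}$ converge to those of a standard normal variable. At that law the influence function of the $i$th cumulant is $H_i$. By the central limit theorem and the delta method, the error of the $i$th sample cumulant is asymptotically normal with variance $i!\,(\mb q(1-q))^i/n$.

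For $l\ge2$, every sample cumulant of order at most $l$ is $O_{\Pr}(\mb^{l/2})$. Replacing $q$ by $\hat q$ therefore costs $O_{\Pr}(\mb^{(l-1)/2}/\sqrt n)$, as do the sampling errors with $i<l$. The term $i=l$ dominates, and the estimate of $\kappa_l(M)$ has an asymptotically normal error of variance $l!\,(\mb/s)^l/n$, because $(1-q)/q=1/s$. For $l=1$ the error is $O_{\Pr}(\sqrt{\mb/n})$.

By Eq.~(\ref{scaling}), these errors divided by $\Delta^l$ vanish for $l<j$, and converge in law to $\sqrt{j!/x}\,Z$ for $l=j$. The moments of $(M-\mb)/\Delta$ converge to the $\mu_l$, since $\Delta\to\infty$ whenever rounding is needed. The $j$th moment is the $j$th cumulant plus a polynomial in the lower ones, so converting the estimated cumulants of $(M-\mb)/\Delta$ to moments gives the required statistics. \qed

\end{document}
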